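# Optimal Linear Classification Systems for Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article will determine when a learning machine can reach, in polynomial time, the minimum error rate $R_{\rm lin}$ of a linear discriminant function for two log-concave classes in $\mathbb R^d$. For centrally symmetric classes with arbitrary shapes and covariance matrices, we will devise a machine whose error, from $n$ points per class, is
$$R_{\rm lin}+\tilde O\big(R_{\rm lin}^{3/5}(d/n)^{2/5}+d/n\big).$$
For equally likely classes, this holds when $R_{\rm lin}$ is at most a constant below $1/4$, and without restriction when the classes are translates. Without symmetry, the machine is within a factor $e-1$ of $R_{\rm lin}$ at error rates below $1/(2e)$. We will show that the term $d/n$ is necessary, and that for statistical query algorithms neither the symmetry nor the threshold $1/4$ can be removed.

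**Keywords:** linear discriminant function, minimum error rate, statistical equilibrium, log-concave distribution, floating body, cutting planes, support vector machine.

## 1 Introduction

The results in this article are motivated by an old problem: how to learn the best separating hyperplane for two overlapping classes. Reeves (2016) proposed two laws for it. Her Binary Classification Theorem asserts that a classifier in statistical equilibrium has minimum risk. Her Discrete Linear Classification Theorem asserts that a linear support vector machine (SVM) attains the minimum error whenever the classes have similar covariance matrices. The likelihood ratios computed there are Gaussian, and Section 2.4 shows that the second assertion fails even for two translated squares.

Our first purpose is to prove laws of both kinds for centrally symmetric log-concave classes, with no relation between the covariance matrices. This requires a different equilibrium condition and a different machine. Our second purpose is to show that the remaining hypotheses are needed.

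For equally likely classes, the findings are as follows.

1. A hyperplane with both class errors in $(0,1/2)$ is undominated among hyperplanes exactly when the two classes have the same centroid on it.
2. Below error $1/4$, a search for this equilibrium attains $(1+\gamma)R_{\rm lin}+\tilde O(\gamma^{-3/2}d/n)$, simultaneously for all $\gamma\in(0,1]$. Its running time is a fixed polynomial in $n$ and $d$. No margin or condition number appears.
3. Without symmetry, the factor is $e-1+\gamma$ below error $1/(2e)$.
4. For fixed $\gamma$, the additive term is optimal up to logarithms. Above error $1/4$, or without symmetry, no statistical query algorithm finds a hyperplane of error $R_{\rm lin}+\varepsilon$ at cost polynomial in $d/\varepsilon$.

## 2 Long-standing Problems in Linear Classification

### 2.1 Gaussian Models

Anderson and Bahadur (1962) described the admissible linear rules for two Gaussian classes with different covariance matrices. Koo et al. (2008) showed that the hinge-loss SVM recovers Fisher's rule for equally likely Gaussian classes with a common covariance matrix. For general log-concave classes, two moments do not determine the best hyperplane.

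### 2.2 Model-free Methods

Minimizing training errors gives risk $R_{\rm lin}+\tilde O(\sqrt{R_{\rm lin}d/n}+d/n)$, but is NP-hard (Johnson and Preparata, 1978).

Efficient agnostic learners constrain the marginal distribution of the features, usually to be log-concave or spherical. They lose an unspecified constant factor (Awasthi et al., 2017), or use a power of $d$ that grows with the accuracy (Kalai et al., 2008; Daniely, 2015). See Diakonikolas et al. (2026) for recent work under log-concave marginals. Other learners assume a linear Bayes rule and bounded label noise (Diakonikolas et al., 2021; Chandrasekaran et al., 2025).

Neither assumption covers our problem. A mixture of two log-concave classes need not be log-concave, and its Bayes rule need not be linear.

### 2.3 Floating Bodies

Our geometric starting point, Lemma 1, is known. It is the convexity of floating bodies, due to Meyer and Reisner (1991) and extended to measures by Bobkov (2010). Lagoa et al. (2005) used it for chance constraints. The relation between floating bodies and centroids of sections goes back to Dupin, and the theorem of Section 4 is a consequence of these ideas. Lemma 2(ii) is the comparison of Huang et al. (2019), written for measures.

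The closest algorithmic work is that of Anderson and Rademacher (2020). They use this convexity to obtain efficient algorithms for the floating body of one symmetric log-concave distribution. Their oracles, combined with general convex optimization, suggest a route to some polynomial bound for our symmetric case. To our knowledge, the nearly linear sample size, the relative-error bound, the learning guarantee without symmetry, and the limits in Section 6 are new.

We also borrow the view of SVMs as separating averages of extreme points (Bennett and Bredensteiner, 2000), the use of estimated cutting planes (see Chandrasekaran et al., 2025), and the hidden-direction method of Diakonikolas et al. (2017).

### 2.4 A Dilemma for SVMs

Let two equally likely classes be uniform on $\pm\mu+[-1,1]^2$, where $\mu=(1/4,1/12)$. Both covariance matrices equal $I/3$. The program of Reeves minimizes
$$\tfrac12\|w\|^2+\tfrac C2\sum_i\big(1-y_i(w\cdot x_i-t)\big)_+^2 .$$

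The population least-squares solution is $w=\mu/(1/3+\|\mu\|^2)$, $t=0$. It satisfies $y\,w\cdot x<1$ almost surely, because the coordinates of $\mu$ sum to $1/3$. So it is a stationary point of the convex function $E(1-y(w\cdot x-t))_+^2$, with positive definite Hessian, and is its unique minimizer. For fixed $C$, the SVM therefore converges to it. Its error is $\frac12(1-\frac14-\frac1{36})=13/36$.

The rule with $w=(4/3,12/11)$ and $t=0$ cuts a corner triangle from each square. Its error is $\frac12\cdot\frac34\cdot\frac{11}{12}=11/32<13/36$. This is half the probability of the overlap, so it is the Bayes error. Thus the SVM can miss the minimum even when the covariance matrices are identical and a Bayes rule is linear.

## 3 Theory of Binary Classification

### 3.1 Risks and Quantiles

Let $X_1,X_2$ be independent feature vectors from classes $\omega_1,\omega_2$, with log-concave densities on $\mathbb R^d$. A class is *symmetric* if its density is invariant under reflection through some point, which is unknown to the learner.

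A linear rule $h=(w,t)$ decides $\omega_1$ when $w\cdot x>t$, and $\omega_2$ otherwise. Constant rules are allowed. For given priors $\pi_1,\pi_2>0$, put
$$\alpha_1(h)=P(w\cdot X_1\le t),\qquad \alpha_2(h)=P(w\cdot X_2>t),\qquad R(h)=\pi_1\alpha_1(h)+\pi_2\alpha_2(h).$$
The risk is continuous on the unit sphere of pairs $(w,t)$, so its minimum $R_{\rm lin}$ is attained. It equals the Bayes error whenever a Bayes rule is linear.

For a log-concave vector $Y$ and $w\ne0$, let $F_w$ and $Q_w$ be the distribution and quantile functions of $w\cdot Y$. Set $Q_0=0$. Superscripts $j=1,2$ refer to $Y_1=X_1$ and $Y_2=-X_2$. A direction $w\neq0$ admits a threshold with class errors at most $u_1,u_2\in(0,1)$ if and only if
$$Q^1_w(u_1)+Q^2_w(u_2)\ge0. \tag{1}$$

Below, $c,C,C_i$ are positive absolute constants. Running time counts operations on real numbers.

### 3.2 Known Results

**(F1)** Log-concavity is preserved by linear maps, independent sums, and conditioning on convex sets. A real log-concave variable has a log-concave distribution function (Prékopa, 1973).

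**(F2)** A real log-concave variable $U$ with mean $m$ and standard deviation $\sigma$ has density at most $1/\sigma$. It satisfies $1/e\le P(U\le m)\le1-1/e$ and $P(|U-m|>s\sigma)\le e^{1-s}$ (Lovász and Vempala, 2007, Section 5).

**(F3)** If $V$ has an even log-concave density, the reciprocal of the density of $x\cdot V$ at zero is a norm in $x$. This is Busemann's theorem for log-concave densities (Ball, 1988; Bobkov, 2010).

**(F4)** Let $B\subset[-1,1]^d$ be an unknown ball of radius $r$. The method of Vaidya (1996) proposes points $w$. Suppose each proposal outside $B$ is answered by some $g\ne0$ with $g\cdot(w'-w)\ge0$ for all $w'\in B$. Then it proposes a point of $B$ within $O(d\log(2d/r))$ rounds, in time polynomial in $d$ and $\log(1/r)$.

## 4 Loci of Quantiles and Centroids

**Lemma 1.** *If $Y$ is log-concave and symmetric, then $w\mapsto Q_w(u)$ is concave for each $u\in(0,1/2)$.*

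*Proof.* Let $\mu$ be the centre and $Z=Y-\mu$. Apply (F3) to $(Z,U)$, where $U$ is independent and uniform on $[-1,1]$. The density of $w\cdot Z+U$ at zero is $\frac12P(|w\cdot Z|\le1)$. Hence $\{w:P(|w\cdot Z|\le1)\ge1-2u\}$ is convex. This is the unit sublevel set of the nonnegative, positively homogeneous function $w\cdot\mu-Q_w(u)$, which is therefore convex. ∎

We will now show that the centroid of a slab, chosen in one direction, lies deep inside the distribution in every direction.

**Lemma 2.** *Let $Y$ be log-concave, $v,w\ne0$, and $0\le a<b<1$. Put $z=E[Y\mid a<F_w(w\cdot Y)\le b]$.*

*(i) If $Y$ is symmetric, $a>0$ and $a+b\le1$, then $F_v(v\cdot z)\ge\sqrt{ab}$ and $F_w(w\cdot z)\le(a+b)/2$.*

*(ii) If $a=0$, then $F_v(v\cdot z)\ge b/e$ and $F_w(w\cdot z)\le(1-1/e)b$.*

*Proof.* The integral $\int_0^bQ_w(u)\,du$ is the minimum of $w\cdot y$ over the compact convex set
$$\{E[Y\psi(Y)]:\ 0\le\psi\le1,\ E\psi(Y)=b\}.$$
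For $w\ne0$ the minimizer is unique, with $\psi$ the indicator of $\{F_w(w\cdot Y)\le b\}$. So the integral is concave in $w$, and this minimizer is its gradient. Consequently
$$M(w)=\frac1{b-a}\int_a^bQ_w(u)\,du$$
has gradient $z$ at $w$, and $M(w)=w\cdot z$.

The function $M$ is concave. For $a=0$ we have just seen this. In case (i) with $b\le1/2$, it follows from Lemma 1. In case (i) with $b>1/2$, the integral over $[1-b,b]$ is linear in $w$ by symmetry, and Lemma 1 applies on $[a,1-b]$. Therefore
$$M(v)\le M(w)+z\cdot(v-w)=v\cdot z.$$

By (F1), $x\mapsto Q_v(e^x)$ is convex. For $U$ uniform on $[a,b]$, Jensen's inequality gives $M(v)\ge Q_v(e^{E\ln U})$. Here $e^{E\ln U}\ge\sqrt{ab}$, and $e^{E\ln U}=b/e$ when $a=0$. This proves both lower bounds.

In case (i), the density of $w\cdot Y$ is symmetric and unimodal, so $Q_w'(u)$ is a nondecreasing function of $|u-1/2|$. With $m=(a+b)/2\le1/2$, it follows that $Q_w(m+x)+Q_w(m-x)\le2Q_w(m)$. Averaging over $x$ gives $w\cdot z\le Q_w(m)$. In case (ii), apply (F2) to the conditional law of $w\cdot Y$ on the slab. ∎

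Call a linear rule *admissible* if no linear rule has both class errors at most as large and one strictly smaller. Say that it is *in equilibrium* if the two class densities, restricted to its decision boundary, have the same centroid.

## Binary Classification Theorem

*Let both classes be symmetric and log-concave. A linear rule with $\alpha_1,\alpha_2\in(0,1/2)$ is admissible if and only if it is in equilibrium.*

### Proof

Let $w$ be the direction of the rule, and put $\Gamma(v)=Q_v^1(\alpha_1)+Q_v^2(\alpha_2)$. Then $\Gamma(w)=0$. Quantile functions are strictly increasing, so by (1) the rule is admissible exactly when $\Gamma\le0$ everywhere.

For $w'\ne0$, let $z_j(w')$ be the centroid of the density of $Y_j$ on the hyperplane $\{y:w'\cdot y=Q^j_{w'}(\alpha_j)\}$. Put $g=z_1+z_2$. Equilibrium means $g(w)=0$.

These hyperplanes meet the interiors of the supports. A log-concave density is continuous there and decays exponentially, so by dominated convergence the centroids vary continuously with the hyperplanes. Thus $g$ is continuous. Letting $a\uparrow b=\alpha_j$ in Lemma 2(i) gives
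$$v\cdot g(w')\ge\Gamma(v)\quad\text{for all }v,$$
with equality at $v=w'$.

If $g(w)=0$, then $\Gamma\le0$. Otherwise put $w'=w+\epsilon g(w)$. For small $\epsilon>0$,
$$\Gamma(w')=w\cdot g(w')+\epsilon\,g(w)\cdot g(w')\ge\epsilon\,g(w)\cdot g(w')>0.\qquad∎$$

## 5 Optimal Linear Classification Systems

### Problem Formulation

We are given $n\ge2$ independent points from each class and a confidence parameter $\delta\in(0,1/2]$. We must search for an equilibrium using only these points. Estimating a centroid accurately in all $d$ coordinates at every step would cost an extra factor of $d$.

### The Solution

We will use sampled centroids as cutting planes. A cut only has to retain one good direction, so it only has to be accurate along that direction and the direction being tested. The number of points per cut then does not grow with $d$, apart from logarithms.

The machine has two modes:
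$$(K,\bar u)=(1,\ 1/2)\ \text{ for symmetric classes},\qquad (K,\bar u)=(e-1,\ 1/e)\ \text{ for general classes}.$$
Put
$$L=\ln(n/\delta),\qquad \kappa=C_0dL^4/n,\qquad T=\lceil C_1dL\rceil,\qquad N=\lceil C_2L^3/\kappa\rceil .$$
If $\kappa>1/64$, the machine returns a constant rule and our bounds are trivial. Otherwise $1/n\le\kappa\le1/64$. The proofs fix $C_1$ and $C_2$ independently of $C_0$. We then take $C_0$ large enough that $d+2NT\le n/2$.

A *level* is a multiple $u$ of $\kappa$ such that
$$u\ge32\kappa\quad\text{and}\quad ue^{6\theta}\le\bar u,\qquad\text{where }\theta=(\kappa/u)^{2/5}\le1/4 .$$

### 5.1 Sampled Centroids

A *probe* takes a direction $w\ne0$, a level $u$, and $2N$ independent copies of $Y$. It sets
$$(a_0,b_0)=\begin{cases}(ue^{3\theta-\sqrt\theta},\ ue^{3\theta+\sqrt\theta})&\text{in the symmetric mode},\\ (0,\ ue^{1+3\theta})&\text{in the general mode}.\end{cases}$$
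From the first $N$ points it computes the empirical $a_0$- and $b_0$-quantiles of $w\cdot Y$, using $-\infty$ when $a_0=0$. It returns the average $A$ of those remaining points whose scores lie between the two quantiles. If there are none, it returns its first point.

**Lemma 3.** *For fixed $v,w\ne0$, with probability at least $1-(\delta/n)^5$,*
$$F_v(v\cdot A)\ge ue^{\theta}\qquad\text{and}\qquad F_w(w\cdot A)\le Kue^{6\theta}. \tag{2}$$

*Proof.* Let $a,b$ be the values of $F_w$ at the two empirical quantiles. By Chernoff's bound, they are within a factor $e^{\pm\theta}$ of $a_0,b_0$, except with probability $4e^{-cNu\theta^2}$. Condition on such $a,b$.

In the symmetric mode, $\sqrt{ab}\ge ue^{2\theta}$ and
$$(a+b)/2\le ue^{4\theta}\cosh\sqrt\theta\le ue^{5\theta}<1/2.$$
In the general mode, $ue^{1+2\theta}\le b\le ue^{1+4\theta}<1$. In both modes, Lemma 2 shows that the true centroid $z$ of the slab satisfies
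$$F_v(v\cdot z)\ge ue^{2\theta},\qquad F_w(w\cdot z)\le Kue^{5\theta}. \tag{3}$$
Also $b\ge u$ and $a\le be^{-\sqrt\theta}$, so the slab has mass $s=b-a\ge b\sqrt\theta/2$.

For $p\in\{v,w\}$, let $\sigma_p$ be the standard deviation of $p\cdot Y$ conditional on the slab. Define $\zeta$ by $6\zeta=\theta/\ln(20/\theta)$. Except with probability $e^{-cNs}$, at least $Ns/2$ points are averaged. Their conditional law is log-concave. By (F2) and Bernstein's inequality,
$$|p\cdot(A-z)|\le\zeta\sigma_p\qquad(p=v,w), \tag{4}$$
except with probability $4e^{-cNs\zeta^2}$. Since $u\theta^{5/2}=\kappa$ and $\theta\ge1/n$, all these exponents are at least $cC_2L$. A large $C_2$ gives the stated probability.

It remains to turn (4) into bounds on probabilities. Applying (F2) within the slab gives
$$F_p(p\cdot z-\sigma_p/6)\ge s(1/e-1/6)\ge b\sqrt\theta/10. \tag{5}$$
The function $\ln F_v$ is concave. Interpolating between (3) and (5), and using $b\ge u$,
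$$\ln F_v(v\cdot z-\zeta\sigma_v)\ge\ln u+2\theta-6\zeta\big(2\theta+\ln(10/\sqrt\theta)\big)\ge\ln u+\theta .$$
Likewise, concavity of $\ln F_w$, inequality (5), and $F_w(w\cdot z)\le b$ give
$$\ln F_w(w\cdot z+\zeta\sigma_w)-\ln F_w(w\cdot z)\le6\zeta\ln(10/\sqrt\theta)\le\theta .$$
Together with (3) and (4), these prove (2). ∎

### 5.2 The Search for an Equilibrium

Pair the first $d$ points of the two classes to obtain independent copies $D_1,\dots,D_d$ of $D=X_1-X_2$. Almost surely they form a basis. Express points in this basis and directions in the dual basis, so that $w$ has coordinates $w\cdot D_i$. Set aside $T$ further blocks of $2N$ points from each class.

For each pair of levels $(u_1,u_2)$, run the method in (F4) for at most $T$ rounds. All pairs share the same blocks. Round $k$ is as follows.

1. Let $w$ be the proposal. If it is zero, test a fixed nonzero direction $w$ in its place.
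2. Using the $k$th blocks, probe $Y_j$ in direction $w$ at level $u_j$, obtaining $A_j$. Put $g=A_1+A_2$.
3. If $w\cdot g\ge0$, accept the rule $(w,\,w\cdot A_1)$ and stop. Otherwise answer with $g$.

The vector $g$ is the difference between the sampled centroids of the two classes.

**Lemma 4.** *With probability at least $1-\delta/2$, the following holds for every pair of levels at which some nonzero direction satisfies (1). The search accepts a rule $h$ with $\alpha_j(h)\le Ku_je^{6\theta_j}$ for $j=1,2$.*

*Proof.* For each such pair, fix in advance one direction $v\ne0$ satisfying (1). There are at most $n^2$ pairs and $n$ rounds. The direction tested in a round is independent of that round's blocks. By Lemma 3, every probe for these pairs satisfies (2), except with probability $\delta/4$. Assume that they all do.

*Accepted rules are good.* The first class error is $F^1_w(w\cdot A_1)$. Since $-w\cdot A_1\le w\cdot A_2$, the second is at most $F^2_w(w\cdot A_2)$. Both are bounded by (2).

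*Every cut retains $v$.* For a linear functional $\ell$, write $\|\ell\|_D=(E\,\ell(D)^2)^{1/2}$. Let $\sigma_j$ be the standard deviation of $v\cdot Y_j$. Put $\sigma=\sigma_1+\sigma_2$ and $\Gamma=Q_v^1(u_1)+Q_v^2(u_2)\ge0$. By (2), the density bound in (F2), and $u_j\theta_j\ge\kappa$,
$$v\cdot g\ge\sum_jQ_v^j(u_je^{\theta_j})\ge\Gamma+\kappa\sigma .$$
Chebyshev's inequality gives $|E\,v\cdot D-\Gamma|\le\sigma/\kappa$. Therefore
$$\|v\|_D\le\Gamma+\sigma/\kappa+\sigma\le3n^2\,v\cdot g. \tag{6}$$

*The coordinates are well scaled.* Put $\lambda=(\delta/n)^{10}$. A real log-concave variable $U$ with $EU^2=1$ satisfies $P(|U|<\lambda)\le2\sqrt\lambda$. This follows from the density bound if its variance is at least $\lambda$, and from Chebyshev's inequality otherwise.

The $i$th coordinate of a point $x$ is $\ell_i(x)/\ell_i(D_i)$, where $\ell_i\ne0$ vanishes on the other basis vectors and depends only on them. By the preceding bound and Markov's inequality, the following hold except with probability $2d\sqrt\lambda+2dn^2\lambda^2\le\delta/4$:

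- $|\ell_i(D_i)|\ge\lambda\|\ell_i\|_D$ for all $i$;
- $|\ell_i(x-x')|\le\|\ell_i\|_D/\lambda$ for all $i$ and all block points $x$ from $\omega_1$ and $x'$ from $\omega_2$;
- $|v\cdot D_i|\le\|v\|_D/\lambda$ for all $i$ and all the fixed directions $v$.

Each $g$ is an average of differences $x-x'$, so its coordinates are at most $\lambda^{-2}$ in absolute value. The point $\bar v=\lambda v/(2\|v\|_D)$ lies in $[-1/2,1/2]^d$. By (6), $\bar v\cdot g\ge\lambda/(6n^2)$.

*The search stops.* Let $B$ be the ball about $\bar v$ of radius $r=\lambda^3/(12n^3)$. In every round, $w'\cdot g>0$ for all $w'\in B$. A rejected proposal has nonpositive inner product with $g$, so each answer is valid in (F4). A proposal in $B$ is accepted. Since $\log(2d/r)=O(L)$, acceptance occurs within $T$ rounds when $C_1$ is large. ∎

### 5.3 The Decision Rule

List the accepted rules and the two constant rules. Estimate their class errors on the unused half of each sample. Return the rule $\hat h$ with the smallest estimated risk.

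## Discrete Linear Classification Theorem

*Take $n$ points from each of two classes with log-concave densities on $\mathbb R^d$. Let $(K,\bar u)=(1,1/2)$ if both classes are symmetric, and $(K,\bar u)=(e-1,1/e)$ in general. Put*
$$\kappa=\frac{C_0\,d\ln^4(n/\delta)}{n},\qquad \alpha^+=\alpha+14\kappa^{2/5}\alpha^{3/5}+144\kappa .$$
*The machine runs in time polynomial in $n$ and $d$. With probability at least $1-\delta$, every linear rule $h$ with $\alpha_1(h)^+,\alpha_2(h)^+\le\bar u$ satisfies the following.*

*(a) The list contains a rule $h'$ with $\alpha_j(h')\le K\alpha_j(h)^+$ for $j=1,2$.*

*(b) The returned rule satisfies*
$$R(\hat h)\le K\,R(h)+C\big(\kappa^{2/5}R(h)^{3/5}+\kappa\big). \tag{7}$$

*Moreover, (7) holds with $R_{\rm lin}$ in place of $R(h)$ in each of these cases:*

- *$R_{\rm lin}\le(\bar u-158\kappa^{2/5})\min(\pi_1,\pi_2)$;*
- *the classes are symmetric, equally likely, and translates of each other.*

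### Proof

There are at most $n^2$ searches, each taking polynomial time.

Let $u_j$ be the least multiple of $\kappa$ that is at least $\max(\alpha_j(h),32\kappa)$. Then $u_j\le\alpha_j(h)+32\kappa$. Since $e^{6\theta}\le1+14\theta$ on $[0,1/4]$,
$$u_je^{6\theta_j}\le u_j+14\kappa^{2/5}u_j^{3/5}\le\alpha_j(h)^+\le\bar u .$$
So $u_1,u_2$ are levels. The rule $h$ is nonconstant and its direction satisfies (1). Lemma 4 gives (a).

By concavity of $\alpha\mapsto\alpha^+$, the list contains a rule of risk at most $K R(h)^+$. It has at most $n^2+2$ members. By Bernstein's inequality, with probability at least $1-\delta/2$ each member of risk $R$ is estimated to within $C(\sqrt{R\kappa}+\kappa)$. Since $\sqrt{R\kappa}\le\kappa^{2/5}R^{3/5}+\kappa$, this gives (b).

In the first special case, an optimal rule has $\alpha_j\le R_{\rm lin}/\pi_j$. Hence $\alpha_j^+\le\alpha_j+158\kappa^{2/5}\le\bar u$.

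In the second case, the projected classes are translates of a symmetric unimodal density in every direction, so the midpoint threshold is best. Thus some optimal rule has $\alpha_1=\alpha_2=R_{\rm lin}$. If $R_{\rm lin}^+\le1/2$, apply (b). Otherwise a constant rule in the list has risk $1/2<R_{\rm lin}^+$, and the same selection argument applies. ∎

Young's inequality turns (7) into
$$R(\hat h)\le(K+\gamma)R(h)+C\gamma^{-3/2}\kappa\qquad\text{for all }\gamma\in(0,1].$$
For symmetric classes in either special case, $\tilde O(d/\varepsilon^{5/2})$ points give risk $R_{\rm lin}+\varepsilon$. In particular, the risk converges to the Bayes error $11/32$ in the example of Section 2.4.

## 6 Limits of Optimal Linear Classification Systems

In this section the classes are equally likely and lie in $\mathbb R^{1+d}$. The vector $G$ is standard Gaussian in $\mathbb R^d$, and the real variable $U$ is independent of $G$.

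### 6.1 The Number of Training Points

**Proposition 1.** *Let $K'\ge1$ and $n\ge d\ge4$. For every procedure that returns a linear rule, there are symmetric log-concave translates for which, with probability at least $1/2$,*
$$R(\hat h)\ge K'R_{\rm lin}+\frac{cd}{K'n}.$$

*Proof.* Take $\eta\in(0,1]$ and $\sigma=\eta/(40K')$. Let $U$ have density proportional to $\exp(-\operatorname{dist}(x,[0,1])/\sigma)$. For $\xi\in\mathbb R^d$, let $X_1=(U+\xi\cdot G,\,G)$, and give $X_2$ the law of $-X_1$. These are symmetric log-concave translates. The direction $(1,-\xi)$ with threshold zero shows that $R_{\rm lin}\le\sigma$.

A rule whose direction has nonpositive first coordinate has risk at least $1/2$. Any other direction can be scaled to $(1,-\xi')$, and its best threshold is zero. If $\|\xi'-\xi\|\ge\eta$, its risk is at least
$$P(0\le U\le\eta)\,P(G_1\le-1)\ge\eta/20\ge K'R_{\rm lin}+\eta/40 .$$

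Choose $2^d$ parameters that are $2\eta$-separated in the ball of radius $4\eta$. A shift by $x$ changes the log-density of $U$ by at most $|x|/\sigma$, and only on an event of probability at most $2\sigma+2|x|$. So the Kullback–Leibler divergence per observation between any two parameters is at most $16\eta+128\eta^2/\sigma\le CK'\eta$.

Take $\eta$ to be a small multiple of $d/(K'n)$. By Fano's inequality, for some $\xi$ the procedure fails to give $\|\xi'-\xi\|<\eta$ with probability at least $1/2$. ∎

### 6.2 The Threshold 1/4 and the Role of Symmetry

A statistical query of tolerance $\tau$ returns the expectation of a chosen $[-1,1]$-valued function of a labelled point, with arbitrary error at most $\tau$.

**Proposition 2.** *Fix $p\ge1$ and one of the following families:*

*(a) symmetric log-concave classes with $R_{\rm lin}\le r$, for a fixed $r>1/4$;*

*(b) log-concave classes with $R_{\rm lin}\le r$, for a fixed $r>0$.*

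*There is $\varepsilon>0$ such that, for large $d$, no algorithm making $(d/\varepsilon)^p$ queries of tolerance $(\varepsilon/d)^p$ returns a linear rule of risk at most $R_{\rm lin}+\varepsilon$ with probability $2/3$ throughout the family.*

*Proof.* *A reference pair.* Let $X_1=(U,G)$ and $X_2\sim N(0,\sigma^2I)$. Its minimum linear risk $R_0$ does not depend on $d$. We choose $U$ and $\sigma$ so that $R_0\le r$ and an optimal rule uses $G$.

In (a), let $U$ be standard Gaussian. Thresholding one coordinate at $\sqrt\sigma$ has risk tending to $1/4$ as $\sigma\to0$. Fix $\sigma$ with $R_0<\min(r,1/2)$. By rotation invariance, some optimal rule thresholds the coordinate $G_1$ at a value $t$. Here $t\ne0$, since $t=0$ gives risk $1/2$.

In (b), let $b-U$ be standard exponential, where $0<b<\min(r,\ln2)$. As $\sigma\to0$, the best risk among linear rules that ignore $G$ tends to $(1-e^{-b})/2$. The rule that decides $\omega_2$ at $(x,g)$ when $x+sg_1\ge-\sqrt\sigma$ has limiting risk
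$$\tfrac12E\big(1-e^{-b-sG_1}\big)_+=\tfrac12(1-e^{-b})-\tfrac14e^{-b}s^2+o(s^2).$$
Fix $s$ small, and then $\sigma$ small. Then $R_0<r$ and every optimal rule uses $G$. Rotate one so that it uses only $U$ and $G_1$.

*A hidden improvement.* Let $\psi(x)$ be the error probability of this optimal rule on class $\omega_1$, given $G_1=x$. It is bounded and not almost everywhere constant, so it is not almost everywhere a polynomial. In (a) the same holds for its even part, because $t\ne0$.

Fix an integer $k>6p$. By linear independence, there is a smooth, compactly supported $\rho$ with
$$E[\rho(G_1)G_1^i]=0\quad(0\le i<k),\qquad E[\rho(G_1)\psi(G_1)]<0 .$$
In (a) we may take $\rho$ even. Scale it so that $|\rho|\le1/2$ and $(\ln(1+\rho))''\le1$. Define $\varepsilon$ by $E[\rho\psi]=-6\varepsilon$. It does not depend on $d$.

For a unit vector $v$, multiply the density of $X_1$ by $1+\rho(v\cdot G)$. The new density is log-concave, and is symmetric in (a). Rotating the reference rule towards $v$ shows that the new pair has $R_{\rm lin}\le R_0-3\varepsilon$.

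*Queries do not detect it.* Write $\rho_v=\rho(v\cdot G)$, and take inner products in Gaussian $L^2$. Hermite expansion gives $|\langle\rho_v,\rho_{v'}\rangle|\le|v\cdot v'|^k$. Let $v,v'$ be independent and uniform on the sphere. Bounding the operator norm of $E_v[\rho_v\otimes\rho_v]$ by its Hilbert–Schmidt norm gives, for every $|q|\le1$,
$$E_v\langle q,\rho_v\rangle^2\le\big(E(v\cdot v')^{2k}\big)^{1/2}\le(2k/d)^{k/2}.$$
The perturbation changes the expectation of any query by $\frac12\langle q,\rho_v\rangle$, where $q$ is the query on class $\omega_1$, averaged over $U$.

Answer all queries with their reference values, and count the risk of the output as one more query. By Markov's inequality, all these answers are valid for the perturbed pair except with probability
$$2(d/\varepsilon)^{3p}(2k/d)^{k/2}=o(1).$$
When they are valid, the output has perturbed risk at least $R_0-\varepsilon>R_{\rm lin}+\varepsilon$. So for some $v$ the algorithm succeeds with probability $o(1)$. ∎

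## 7 Final Remarks

We have shown that equality of centroids on the decision boundary characterizes the admissible linear rules with class errors in $(0,1/2)$ for symmetric log-concave classes. A search for this equilibrium reaches the minimum linear error in polynomial time, from a sample nearly linear in the dimension. For equally likely classes it succeeds at every fixed error rate below $1/4$, and no statistical query algorithm of polynomial cost does so above $1/4$.

Several questions remain. We do not know whether the exponent $2/5$ in (7) can be raised in polynomial time to the $1/2$ of exhaustive search. We do not claim that the factor $e-1$ is best possible. The quadratic and Gaussian kernel machines of Reeves (2016) are not treated here.

## References

Anderson, J., and Rademacher, L. (2020). Efficiency of the floating body as a robust measure of dispersion. *SODA*.

Anderson, T. W., and Bahadur, R. R. (1962). Classification into two multivariate normal distributions with different covariance matrices. *Ann. Math. Statist.* 33.

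Awasthi, P., Balcan, M.-F., and Long, P. M. (2017). The power of localization for efficiently learning linear separators with noise. *J. ACM* 63.

Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.* 88.

Bennett, K. P., and Bredensteiner, E. J. (2000). Duality and geometry in SVM classifiers. *ICML*.

Bobkov, S. G. (2010). Convex bodies and norms associated to convex measures. *Probab. Theory Related Fields* 147.

Chandrasekaran, G., Kontonis, V., Stavropoulos, K., and Tian, K. (2025). Learning noisy halfspaces with a margin: Massart is no harder than random. arXiv:2501.09851.

Daniely, A. (2015). A PTAS for agnostically learning halfspaces. *COLT*.

Diakonikolas, I., Kane, D. M., and Ma, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

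Diakonikolas, I., Kane, D. M., and Tzamos, C. (2021). Forster decomposition and learning halfspaces with noise. arXiv:2107.05582.

Huang, H., Slomka, B. A., and Werner, E. M. (2019). Ulam floating bodies. *J. London Math. Soc.* 100.

Johnson, D. S., and Preparata, F. P. (1978). The densest hemisphere problem. *Theoret. Comput. Sci.* 6.

Kalai, A. T., Klivans, A. R., Mansour, Y., and Servedio, R. A. (2008). Agnostically learning halfspaces. *SIAM J. Comput.* 37.

Koo, J.-Y., Lee, Y., Kim, Y., and Park, C. (2008). A Bahadur representation of the linear support vector machine. *JMLR* 9.

Lagoa, C. M., Li, X., and Sznaier, M. (2005). Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM J. Optim.* 15.

Lovász, L., and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

Meyer, M., and Reisner, S. (1991). A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geom. Dedicata* 37.

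Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Reeves, D. M. (2016). Design of data-driven mathematical laws for optimal statistical classification systems. arXiv:1612.03902.

Vaidya, P. M. (1996). A new algorithm for minimizing convex functions over convex sets. *Math. Programming* 73.
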